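\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\DeclareMathOperator{\Ind}{Ind}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Recognizing the sets of indispensable monomials\\ of numerical semigroups is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aoki, Takemura and Yoshida characterized the indispensable monomials of a given homogeneous toric ideal. We ask which finite sets of monomials occur as the set of indispensable monomials of some toric ideal. For homogeneous ideals a finite search answers the question. For positively graded ideals we prove that it is undecidable, even for numerical semigroups with a certain fixed number of generators. Consequently no computable function of a set that occurs bounds the least degree of a Markov basis needed to realize it. The homogeneous question also becomes undecidable when one indeterminate is set to $1$ in the prescribed data. These results follow from a construction that encodes the integer zeros of an arbitrary integer polynomial by indispensable monomials.
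\end{abstract}

\section{Introduction}

Diaconis and Sturmfels \cite{DS} connected conditional inference with commutative algebra by identifying Markov bases with systems of binomial generators of toric ideals. A minimal system need not be unique, and this led to the study of the binomials common to all systems \cite{TA,OH}. Aoki, Takemura and Yoshida \cite{ATY} introduced \emph{indispensable monomials}, those that occur as a term in every system. For homogeneous toric ideals they gave several characterizations of these monomials and proposed them as a tool for understanding minimal Markov bases. They also sorted dispensable binomials by the number of indispensable terms. We call a binomial with exactly one indispensable term \emph{mixed}; this is case (ii) in \cite[Section 6]{ATY}.

The indispensable monomials of a given ideal are now well understood. Charalambous, Katsabekis and Thoma \cite{CKT} replaced homogeneity by a positive grading and showed how to read these monomials off any one generating set. The same holds for all binomial ideals \cite{CTV}. In semigroup theory they are the isolated factorizations of Betti elements, for which Garc\'{\i}a-S\'anchez and Herrera-Poyatos \cite{GH} obtained bounds and structural restrictions. Mori and Ohsugi \cite{MO} related them to faces of $(0,1)$-polytopes. On the negative side, Markov bases of three-way tables can be arbitrarily complicated \cite{DO}, and basic problems on toric ideals are NP-hard \cite{CO}. These negative results concern a given matrix, for which a Markov basis is always computable.

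This paper treats the converse question: which sets of monomials are sets of indispensable monomials? We know of no earlier general result on it. One might hope for a characterization, since other realization problems in factorization theory have one. For instance, every finite nonempty set of integers greater than $1$ is a set of lengths in a numerical semigroup \cite{GS}.

We show that, once nonhomogeneous ideals are admitted, no effective characterization exists. The question is undecidable for matrices with one row and a certain fixed number of columns. Mixed binomials are the cause. A set of monomials can force one into every Markov basis of every realization, and the degree so forced has no computable bound. In the homogeneous setting of \cite{ATY} the question is decidable, but it becomes undecidable if the frequency of a single cell is left unspecified.

Our construction performs arithmetic with similar triangles. The idea of encoding equations by geometric configurations goes back to von Staudt; it underlies Mn\"ev's universality theorem \cite{Mnev} and the decidability questions in \cite{St}. A recent use of Hilbert's tenth problem for a different question on polynomial ideals is \cite{BHK}. Here the difficulty is that a one-row matrix has no geometry to work with, and the triangles have to be recovered from finitely many statements about unique factorization.

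Section \ref{sec:prelim} fixes notation and recalls the facts we use. Section \ref{sec:basic} defines realizable sets and settles the homogeneous case. The construction and the main theorems are in Section \ref{sec:main}. Section \ref{sec:ex} has two examples, and Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We mostly follow \cite{ATY}. Let $\N=\{0,1,\dots\}$ and let $A$ be a $d\times p$ integer matrix, whose columns are indexed by \emph{cells}. We identify a cell with an indeterminate and a frequency vector $x\in\N^p$ with the monomial $u_1^{x_1}\cdots u_p^{x_p}$ of degree $|x|=\sum_i x_i$. The \emph{fiber} of $x$ is $\{y\in\N^p\mid Ay=Ax\}$, and its elements other than $x$ are the \emph{partners} of $x$. We call $x$ a \emph{multi-element} if it has a partner and a \emph{1-element} otherwise. Every multiple of a multi-element is a multi-element.

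The toric ideal $I_A$ is generated by the binomials $u^x-u^y$ with $Ax=Ay$. A \emph{Markov basis} is a finite set of such binomials that generates $I_A$. We write $\Ind(A)$ for the set of indispensable monomials.

The matrix $A$ is \emph{pointed} if $0$ is a 1-element. By Gordan's theorem this means that its rational row space contains a strictly positive vector, so that $I_A$ is positively graded. It is \emph{homogeneous} if its row space contains $(1,\dots,1)$. A \emph{weight vector} is a one-row matrix $w$ with positive integer entries, and $w(x)=wx$ is the \emph{weight} of $x$. After division by their greatest common divisor, the entries of $w$ generate a numerical semigroup. They are its minimal generators exactly when every $u_i$ is a 1-element.

We shall often use the semigroup $\langle3,4\rangle=\N\setminus\{1,2,5\}$.

\subsection{Summary of relevant facts on indispensable monomials and Diophantine equations}

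\begin{lemma}\label{lem:char}
For a pointed matrix $A$ the following are equivalent: 1) $x\in\Ind(A)$; 2) $x$ is a multi-element and all its proper divisors are 1-elements; 3) $x$ has a partner, and the support of every partner is disjoint from that of $x$.
\end{lemma}

The equivalence of 1) and 2) is \cite[Theorem 3.1]{ATY} for homogeneous matrices and \cite[Proposition 4.1, arXiv version]{CKT} in general. Conditions 2) and 3) are equivalent because, when $u_i$ divides $x$, the partners of $x/u_i$ correspond to the partners of $x$ divisible by $u_i$; see also \cite[Lemma 3.2]{GH}. By \cite{CKT}, $\Ind(A)$ consists of the minimal monomials among the terms of any Markov basis. In particular it is computable from $A$.

We also need the Davis--Putnam--Robinson--Matiyasevich theorem.

\begin{theorem}[\cite{Mat}]\label{thm:dprm}
Every recursively enumerable subset of $\Z$ is the set of first coordinates of the integer zeros of some integer polynomial. Hence, for a suitable fixed number of variables and a suitable fixed bound on the degree, no algorithm decides whether an integer polynomial has an integer zero.
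\end{theorem}

\section{Definition and some basic properties of realizable sets}\label{sec:basic}

For a finite nonempty set $G\subset\N^p$, let $\deg G$ be the largest degree of its elements.

\begin{definition}
A pointed matrix $A$ realizes $G$ if $\Ind(A)=G$. It realizes $G$ with bound $b$ if, in addition, each element of $G$ has a partner of degree at most $b$. The set $G$ is Artinian if for each $i$ it contains a power of $u_i$ with exponent at least $2$.
\end{definition}

For Artinian sets the number of rows is irrelevant.

\begin{lemma}\label{lem:row}
If $A$ is pointed and $\Ind(A)$ is Artinian, then the rational row space of $A$ contains a weight vector $w$ with $\Ind(w)=\Ind(A)$.
\end{lemma}

\begin{proof}
The set $O$ of 1-elements of $A$ is finite. Take a strictly positive $w_0$ in the row space, and let $Y$ be the finite set of all $y\in\N^p$ with $w_0y\le4\max_{x\in O}w_0x$. For $x\in O$ and $y\in Y\setminus\{x\}$ we have $Ax\ne Ay$, so the equation $wx=wy$ defines a proper subspace of the row space. Choose a rational $w$ in the row space, outside these subspaces, with $w_0/2<w<2w_0$.

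If $x\in O$ and $wx=wy$ with $y\in\N^p$, then $y\in Y$, and so $y=x$. Every multi-element of $A$ is a multi-element of $w$. Thus $A$ and $w$ have the same 1-elements, and it remains to clear denominators.
\end{proof}

An Artinian set is therefore realizable if and only if it is realized by the $p$ minimal generators of a numerical semigroup. Next we show that only a degree bound is missing for a decision procedure.

\begin{proposition}\label{prop:search}
There is an algorithm that, given $G$ and $b$, decides whether $G$ is realizable with bound $b$. There is also an algorithm that decides whether $G$ is realizable by a homogeneous matrix.
\end{proposition}

\begin{proof}
Suppose that $A$ realizes $G$, and choose a partner $y_x$ of each $x\in G$. Let $A'$ be an integer matrix whose rational kernel is spanned by the vectors $x-y_x$. Its fibers are contained in those of $A$. Hence $A'$ is pointed and every 1-element of $A$ is a 1-element of $A'$. Every element of $G$ is still a multi-element, so $\Ind(A')=G$.

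It therefore suffices to try the finitely many choices of vectors $y_x\ne x$ with $|y_x|\le b$, testing each time whether $A'$ is pointed and $\Ind(A')=G$. For the second assertion we try the choices with $|y_x|=|x|$. These give homogeneous matrices $A'$, and they include every choice that comes from a homogeneous $A$.
\end{proof}

If a Markov basis of a realization has no mixed binomial, then each element of $G$ has a partner in $G$, and the search succeeds with $b=\deg G$.

\section{Further properties of realizable sets}\label{sec:main}

The main results follow from a universality theorem.

\begin{theorem}\label{thm:univ}
Given $\Phi\in\Z[\zeta_1,\dots,\zeta_r]$, one can compute an integer $p$, a finite Artinian set $G\subset\N^p$ and rational linear forms $L_0,\dots,L_r$ in $p$ variables with the following properties.
\begin{enumerate}
\item[1)] If $w$ is a weight vector with $G\subset\Ind(w)$, then $L_0(w)\ne0$ and
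\[
\bigl(L_1(w)/L_0(w),\dots,L_r(w)/L_0(w)\bigr)
\]
is an integer zero of $\Phi$.
\item[2)] Every integer zero of $\Phi$ is obtained in this way.
\end{enumerate}
The number $p$ is bounded in terms of $r$ and the degree of $\Phi$.
\end{theorem}

We construct $G$, prove 1) and 2), and then derive the consequences.

\subsection{Construction of the monomials}

Put $K=2^{108}$ and $(c_0,c_1,c_2)=(19,20,21)$. The $c_i$ are pairwise coprime and greater than $17$.

\paragraph*{Elementary equations.}
Write each $\zeta_i$ as a difference of two \emph{basic unknowns}. Rearrange $\Phi=0$ as $\Phi_+=\Phi_-$, where $\Phi_\pm$ have nonnegative coefficients and positive constant terms. Introduce further unknowns for the constant $1$, the nonzero coefficients, the results of the steps in evaluating $\Phi_\pm$, and seven successive squares of each basic unknown. Together with $1\cdot\Phi_+=\Phi_-$, their definitions form a system $\Sigma$ in unknowns $\xi_1,\dots,\xi_n$ with equations of the forms
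\[
\xi_i=b\quad(b\text{ a positive integer}),\qquad \xi_i+\xi_j=\xi_l,\qquad \xi_i\xi_j=\xi_l .
\]
Every integer zero of $\Phi$ comes from a solution of $\Sigma$ in positive integers. Conversely, take a rational solution whose entries all have denominator at most $K$. The $128$th power of each basic unknown is one of the entries, and $2^{128}>K$. So the basic unknowns are integers, and they give an integer zero of $\Phi$.

\paragraph*{Triangles.}
Take symbols $X_0,\dots,X_n,Y_0,\dots,Y_n$ and form the following quadruples $(E_1,E_2;H_1,H_2)$:
\begin{equation}\label{eq:quad}
\begin{array}{ll}
(X_0,Y_0;\,X_i,Y_i)&\text{for each }i=1,\dots,n,\\
(X_0,Y_0;\,bX_0,Y_i)&\text{for each equation }\xi_i=b,\\
(X_0,Y_0;\,X_i+X_j,Y_l)&\text{for each equation }\xi_i+\xi_j=\xi_l,\\
(X_i,Y_0;\,X_l,Y_j)&\text{for each equation }\xi_i\xi_j=\xi_l.
\end{array}
\end{equation}
Set $E_0=H_0=0$. Our aim is to force $(H_1,H_2)$ to be proportional to $(E_1,E_2)$.

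To each quadruple attach two \emph{triangles}, and to each triangle $T$ a new symbol $Z_T$. Let $U$ be the $\Q$-vector space with all the symbols as a basis. A triangle $T$ has \emph{vertices} $v=(T,i)$, $i=0,1,2$, and we put $c_v=c_i$. A \emph{face} $\rho$ is a vertex or an edge of a triangle, viewed as a set of vertices. Using the quadruple to which $T$ is attached, define
\[
\begin{array}{lll}
D_\rho=(Z_T+E_i)/c_i,&K_\rho=2,&\text{if }\rho=\{(T,i)\},\\
D_\rho=H_j-H_i,&K_\rho=K,&\text{if }\rho=\{(T,i),(T,j)\},\ i<j.
\end{array}
\]
The vectors $D_\rho$ are nonzero and span $U$.

\paragraph*{Linear forms.}
Let $\mathcal R$ be the set of faces and $(\varepsilon_\rho)$ the standard basis of $\Z^{\mathcal R}$. Consider the lattice $\Lambda=\Z^{\mathcal R}\oplus\sum_\rho\Z D_\rho$ in $\Lambda_\Q=\Q^{\mathcal R}\oplus U$. Let $\ell$ be the sum of the coordinates of the first component. Put
\[
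\tau(\rho,s)=(\varepsilon_\rho,\,sD_\rho),
\]
and call this a \emph{test point} if $s\in\{0,1,\dots,K_\rho\}$. Fix a basis of $\Lambda$ and let $\|\cdot\|$ be the maximum norm in that basis.

\begin{lemma}\label{lem:forms}
One can compute a constant $C$ and linear forms $\alpha_1,\dots,\alpha_q:\Lambda\to\Z$, including $\ell$ and positive on all test points, with the following property. If $\tau\in\Lambda_\Q$ and $\alpha_j(\tau)\in\N$ for all $j$, then $\|\tau\|\le C\ell(\tau)$. If moreover $\ell(\tau)=1$, then $\tau=\tau(\rho,s)$ for a face $\rho$ and a rational $s\in[0,K_\rho]$. The number $q$ is bounded in terms of $|\mathcal R|$.
\end{lemma}

\begin{proof}
The test points span a full-dimensional cone, generated by the $2|\mathcal R|$ points with $s=0$ or $s=K_\rho$. Describe it by inequalities $\varphi\ge0$, with one integral form $\varphi$ for each facet. Let $C$ be an integer exceeding the norms of all test points. Take the forms $\ell$, the forms $C\ell\pm\psi$ for each coordinate function $\psi$ of our basis, and the forms $2\varphi+\ell$. They are positive on test points, and their number is bounded as claimed.

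If they all take values in $\N$ at $\tau$, then $\tau\in\Lambda$ and $\|\tau\|\le C\ell(\tau)$. Suppose also that $\ell(\tau)=1$. Each $\varphi(\tau)$ is then an integer not less than $-1/2$, so $\tau$ lies in the cone. Its first component is a nonnegative integer vector with sum $1$, that is, some $\varepsilon_\rho$. Hence $\tau$ is a convex combination of $\tau(\rho,0)$ and $\tau(\rho,K_\rho)$.
\end{proof}

\paragraph*{Cells and monomials.}
Choose an integer $N\ge2$ greater than all values of the $\alpha_j$ on test points. There are two \emph{vertex cells} $g_v,h_v$ for each vertex $v$, and two \emph{auxiliary cells} $u_{jk},\tilde u_{jk}$ for each $j=1,\dots,q$ and $k\in\{N,N+1\}$. To each test point we associate the \emph{test}
\[
m(\rho,s)=\prod_{j,k}(u_{jk}\tilde u_{jk})^{\alpha_j(\tau(\rho,s))}\ \prod_{v\notin\rho}g_v^3h_v^2 .
\]
Different test points give different tests, since the $\alpha_j$ span the dual of $\Lambda_\Q$. The support of $m(\rho,s)$ consists of all cells except the $g_v,h_v$ with $v\in\rho$, which we call the \emph{cells of $\rho$}.

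Let $G$ consist of all tests and all the powers
\[
g_v^4,\qquad h_v^3,\qquad u_{jk}^{k+1},\qquad \tilde u_{jk}^{\,k}.
\]
This set is Artinian. The number $p$ of cells is bounded in terms of $|\mathcal R|$, and hence in terms of $r$ and the degree of $\Phi$.

For a weight vector $w$ and $D\in U$, put
\[
[D]=\sum_{j,k}\alpha_j(0,D)\,w(u_{jk}\tilde u_{jk}).
\]
This is linear in $D$ and in $w$, and
\begin{equation}\label{eq:prog}
w(m(\rho,s))=w(m(\rho,0))+s[D_\rho].
\end{equation}
Finally set $L_0(w)=[X_0]$, and $L_i(w)=[X_a-X_{a'}]$ if $\zeta_i$ was written as $\xi_a-\xi_{a'}$.

\subsection{From a weight vector to a solution}

Let $w$ be a weight vector with $G\subset\Ind(w)$. Lemma \ref{lem:char} gives two facts.
\begin{itemize}
\item[(A)] The test $m(\rho,s)$ has a partner, and every partner involves only cells of $\rho$.
\item[(B)] No multiple of a test has the weight of a different test.
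\end{itemize}
For (B), such a multiple involves auxiliary cells, so by (A) it equals the second test. This is impossible because an indispensable monomial divides no other. In particular, (B) and \eqref{eq:prog} show that $[D_\rho]\ne0$ for all $\rho$.

\begin{lemma}\label{lem:vertex}
For each vertex $v$ there are integers $\delta_v\ge1$ and $n_v\ge12$ with
\[
w(g_v)=3\delta_v,\quad w(h_v)=4\delta_v,\quad w(m(v,0))=n_v\delta_v,\quad [D_v]=\pm\delta_v .
\]
\end{lemma}

\begin{proof}
Write $g=g_v$ and $h=h_v$. The monomial $g^3h^2$ properly divides a test, so it is a 1-element. Hence every multi-element in $g,h$ is divisible by $g^4$ or $h^3$, and these two are the only indispensable monomials in $g,h$.

If $m(v,s)$ has only one partner, then that partner is indispensable by Lemma \ref{lem:char}, so it is $g^4$ or $h^3$. The three tests $m(v,0),m(v,1),m(v,2)$ have different weights. Therefore one of them, say $m$, has two partners. They can be written $g^az$ and $h^bz$, where $z$ is a monomial in $g,h$ and $a\,w(g)=b\,w(h)>0$. Necessarily $a\ge4$ and $b\ge3$.

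We claim that $4w(g)\ge3w(h)$. This is clear if $a=4$. If $a>4$, take a partner $y$ of $g^4$. The monomial $yg^{a-4}z$ has the weight of $m$ and is divisible by $g$, so it is a partner of $m$. By (A), $y$ involves only $g$ and $h$. Being a partner of the indispensable monomial $g^4$, it is a power of $h$, with exponent at least $3$. This proves the claim. The same argument with $h^bz$ and $h^3$ gives $3w(h)\ge4w(g)$. Thus $w(g)=3\delta_v$ and $w(h)=4\delta_v$, where $\delta_v=w(h)-w(g)$.

Each $m(v,s)$ has a partner in $g,h$, which is divisible by $g^4$ or $h^3$. So its weight is a multiple of $\delta_v$ and is at least $12\delta_v$. By \eqref{eq:prog}, $[D_v]=e\delta_v$ for an integer $e$. By (B), neither $|e|$ nor $2|e|$ belongs to $\langle3,4\rangle$. Both lie in $\{1,2,5\}$, so $|e|=1$.
\end{proof}

The next lemma takes the place of linear independence.

\begin{lemma}\label{lem:three}
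Suppose that $\sum_v b_v\delta_v=0$, where the $b_v$ are integers, at most three are nonzero, and $|b_v|\le n_v/6$ for all $v$. Then all $b_v$ vanish.
\end{lemma}

\begin{proof}
Otherwise one of the two signs occurs exactly once. The relation then reads $b\delta_v=b'\delta_{v'}+b''\delta_{v''}$ for distinct vertices $v,v',v''$, with $0<b\le n_v/6$ and $b',b''\ge0$ not both zero. Since $n_v-3b\ge6$, some monomial $z$ in $g_v,h_v$ has weight $(n_v-3b)\delta_v$. Then $z\,g_{v'}^{b'}g_{v''}^{b''}$ is a partner of $m(v,0)$, contrary to (A).
\end{proof}

\begin{lemma}\label{lem:similar}
For each quadruple in \eqref{eq:quad} there is a rational number $\xi$ with denominator at most $K$ such that $[H_1]=\xi[E_1]\ne0$ and $[H_2]=\xi[E_2]\ne0$.
\end{lemma}

\begin{proof}
Let $\rho$ be one of the six edges of the two triangles attached to the quadruple. By (A), for $s=0,\dots,K$ we can choose an expression
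\[
w(m(\rho,s))=\sum_{v\in\rho}a_{\rho v}(s)\,\delta_v,\qquad a_{\rho v}(s)\in\langle3,4\rangle .
\]
We have $a_{\rho v}(s)<2n_v$. Otherwise $a_{\rho v}(s)-n_v\in\langle3,4\rangle$, and a multiple of $m(v,0)$ has the weight of $m(\rho,s)$, contrary to (B).

Thus each $s$ gives a point $(a_{\rho v}(s)/(2n_v))$ of $[0,1)^{12}$. Cut this cube into $2^{108}=K$ half-open cubes of side $2^{-9}$. Two values of $s$ give points in the same small cube. Let $s_0\in\{1,\dots,K\}$ be their difference. By \eqref{eq:prog}, for all six edges,
\begin{equation}\label{eq:small}
s_0[D_\rho]=\sum_{v\in\rho}b_{\rho v}\delta_v,\qquad b_{\rho v}\in\Z,\quad |b_{\rho v}|<n_v/256 .
\end{equation}

For $v=(T,i)$ put $P_v=[Z_T+E_i]$. By Lemma \ref{lem:vertex}, $P_v=\pm c_v\delta_v$. Denote these numbers by $P_0,P_1,P_2$ in the first triangle and by $P'_0,P'_1,P'_2$ in the second. Fix $i<j$. Then \eqref{eq:small} takes the form
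\[
s_0[H_j-H_i]=\eta_jP_j-\eta_iP_i=\eta'_jP'_j-\eta'_iP'_i ,
\]
where the coefficient $\eta_v$ belonging to a vertex $v$ satisfies $c_v\eta_v\in\Z$ and $c_v|\eta_v|<n_v/256$. Let $\eta$ be one of the four coefficients of least absolute value, and let $c\le21$ be the constant $c_v$ of its vertex. Since $P_j-P_i=[E_j-E_i]=P'_j-P'_i$, we have
\[
(\eta_j-\eta)P_j-(\eta_i-\eta)P_i-(\eta'_j-\eta)P'_j+(\eta'_i-\eta)P'_i=0 ,
\]
and at least one term is zero. After multiplication by $c$, the coefficient of $\delta_v$ is the integer $\pm c\,c_v(\eta_v-\eta)$. Its absolute value is less than $42n_v/256<n_v/6$. By Lemma \ref{lem:three} all four coefficients equal $\eta$. Both $c_i\eta$ and $c_j\eta$ are then integers, so $\eta$ is an integer. Call it $\eta_{ij}$. We have shown
\[
s_0[H_j-H_i]=\eta_{ij}(P_j-P_i).
\]

Adding these equations around the triangle gives
\[
(\eta_{02}-\eta_{01})P_0+(\eta_{01}-\eta_{12})P_1+(\eta_{12}-\eta_{02})P_2=0 .
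\]
Here the coefficient of $\delta_v$ is an integer of absolute value less than $n_v/128$. Lemma \ref{lem:three} gives $\eta_{01}=\eta_{02}=\eta_{12}$, and we take $\xi=\eta_{01}/s_0$. Finally, $H_1$ and $H_2$ are among the $D_\rho$, so $[H_1]$ and $[H_2]$ are nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}, part 1)]
Apply Lemma \ref{lem:similar} to the first line of \eqref{eq:quad}. It shows that $[X_0]$ and $[Y_0]$ are nonzero, and that $[X_i]/[X_0]=[Y_i]/[Y_0]$ is a rational number $\xi_i$ with denominator at most $K$. The other three lines show that $(\xi_1,\dots,\xi_n)$ solves $\Sigma$. By the construction of $\Sigma$, the ratios $L_i(w)/L_0(w)$ form an integer zero of $\Phi$.
\end{proof}

\subsection{From a solution to a weight vector}

We first build a matrix with many rows and then apply Lemma \ref{lem:row}.

Take an integer zero of $\Phi$ and a corresponding solution $(\xi_1,\dots,\xi_n)$ of $\Sigma$ in positive integers. Let $D\mapsto\bar D$ be the linear map of $U$ that fixes $X_0$, $Y_0$ and all $Z_T$, and sends $X_i$ to $\xi_iX_0$ and $Y_i$ to $\xi_iY_0$ for $i\ge1$. Put $d_v=\bar D_v$.

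For every quadruple, $\bar E_1$ and $\bar E_2$ are linearly independent, and $(\bar H_1,\bar H_2)=\xi(\bar E_1,\bar E_2)$ for a positive integer $\xi$. So the three vectors $d_v$ of a triangle are linearly independent. For an edge $\rho$ with vertices $v=(T,i)$ and $v'=(T,j)$, $i<j$, we have
\begin{equation}\label{eq:edge}
\bar D_\rho=\xi\,(c_{v'}d_{v'}-c_vd_v).
\end{equation}
Let $\omega_T:U\to\Q$ be the coefficient of $Z_T$, and let $\omega=\sum_T\omega_T$. For $y\in\Q^p$, with entries indexed by cells, define
\[
\kappa_v(y)=3y_{g_v}+4y_{h_v},\qquad
\kappa(y)=\sum_v\kappa_v(y)d_v,\qquad
\lambda_{jk}(y)=\frac{k\,y_{u_{jk}}+(k+1)\,y_{\tilde u_{jk}}}{2k+1}.
\]
Note that $\omega_T(\kappa(y))=\sum_{v\in T}\kappa_v(y)/c_v$ is nonnegative for $y\in\N^p$.

\begin{lemma}\label{lem:coeff}
Suppose that $y\in\N^p$ and $\kappa(y)=\sum_vb_vd_v$, where the $b_v$ are rational and $b_v\in\{0,17\}$ for all $v$ outside one triangle $T_0$. Then $\kappa_v(y)=b_v$ for all $v$.
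\end{lemma}

\begin{proof}
For $T\ne T_0$, applying $\omega_T$ gives $\sum_{v\in T}(\kappa_v(y)-b_v)/c_v=0$. The three $c_v$ are pairwise coprime, so $\kappa_v(y)\equiv b_v\pmod{c_v}$. Since $0\le b_v<c_v$ and $\kappa_v(y)\ge0$, each term of the sum is nonnegative, and hence zero. For $v\in T_0$ the assertion now follows from linear independence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}, part 2)]
Let $R$ be an even integer, large compared with all the data chosen so far. Put
\[
\mu_\rho=\frac1{|\rho|}\sum_{v\in\rho}c_vd_v,\qquad
\gamma_\rho=17\sum_{v\notin\rho}d_v,\qquad
t(\rho,s)=R\mu_\rho+s\bar D_\rho .
\]
Define a linear map $\sigma:\Lambda_\Q\to U$ by $\sigma(\varepsilon_\rho,0)=R\mu_\rho-\gamma_\rho$ and $\sigma(0,D)=\bar D$. Thus $\sigma(\tau(\rho,s))=t(\rho,s)-\gamma_\rho$. Let $A$ be an integer matrix whose rational kernel is the subspace of all $z\in\Q^p$ for which some $\tau\in\Lambda_\Q$ satisfies
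\begin{equation}\label{eq:ker}
\lambda_{jk}(z)=\alpha_j(\tau)\ \text{ for all }j,k,\qquad \kappa(z)=-\sigma(\tau).
\end{equation}
Since $\omega(\mu_\rho)=1$, the linear form $\omega\circ\sigma-R\ell$ does not depend on $R$. By Lemma \ref{lem:forms} there is a constant $B$, independent of $R$, such that
\begin{equation}\label{eq:level}
\omega(\sigma(\tau))\ge(R-B)\ell(\tau)\qquad\text{whenever all }\alpha_j(\tau)\in\N .
\end{equation}
We show that $A$ is pointed and $G\subset\Ind(A)$.

\medskip\noindent
\emph{Powers of auxiliary cells.}
Let $x$ be a monomial in a single pair $u_{jk},\tilde u_{jk}$, possibly the monomial $1$. Let $y$ be in its fiber, and take $\tau$ as in \eqref{eq:ker} for $z=y-x$. For every $i$, the denominator of $\alpha_i(\tau)$ divides both $2N+1$ and $2N+3$, so $\alpha_i(\tau)$ is an integer. It is nonnegative because at least one of $\lambda_{i,N}(x)$ and $\lambda_{i,N+1}(x)$ is zero.

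Now $0\le\omega(\kappa(y))=-\omega(\sigma(\tau))$. By \eqref{eq:level} we get $\ell(\tau)=0$, and so $\tau=0$. Hence $y$ involves only the same pair of cells, and the fiber of $x$ is its fiber for the weight vector $(k,k+1)$. It follows that $A$ is pointed and that $u_{jk}^{k+1}$ and $\tilde u_{jk}^{\,k}$ are indispensable.

\medskip\noindent
\emph{Tests.}
The test $m=m(\rho,s)$ has $\lambda_{jk}(m)=\alpha_j(\tau(\rho,s))$ and $\kappa(m)=\gamma_\rho$. Translating $\tau$ by $\tau(\rho,s)$ in \eqref{eq:ker}, we see that $y\in\N^p$ lies in the fiber of $m$ if and only if some $\tau$ satisfies
\[
\lambda_{jk}(y)=\alpha_j(\tau)\ \text{ for all }j,k,\qquad \kappa(y)=t(\rho,s)-\sigma(\tau).
\]
As before, all $\alpha_j(\tau)$ lie in $\N$. Since $\omega(t(\rho,s))\le R+1$ and $R$ is large, \eqref{eq:level} gives $\ell(\tau)\in\{0,1\}$.

Suppose that $\ell(\tau)=0$. Then $\tau=0$, so $y$ involves no auxiliary cell and $\kappa(y)=t(\rho,s)$. By \eqref{eq:edge} and the choice of $R$, the vector $t(\rho,s)$ is a combination of the $d_v$, $v\in\rho$, with integer coefficients at least $6$. Thus such a $y$ exists, and by Lemma \ref{lem:coeff} every such $y$ involves only cells of $\rho$.

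Suppose that $\ell(\tau)=1$. By Lemma \ref{lem:forms}, $\tau=\tau(\rho',s')$ with $0\le s'\le K_{\rho'}$, and
\begin{equation}\label{eq:one}
\kappa(y)=R(\mu_\rho-\mu_{\rho'})+s\bar D_\rho-s'\bar D_{\rho'}+\gamma_{\rho'} .
\end{equation}
Let $T$ be the triangle containing $\rho'$. If $\rho$ is not in $T$, then $\omega_T(\kappa(y))\le-R+3<0$, which is impossible. So both faces are in $T$. Expand the right side of \eqref{eq:one} in the $d_v$, using \eqref{eq:edge}. By Lemma \ref{lem:coeff} its coefficients are the numbers $\kappa_v(y)\in\langle3,4\rangle$.

If $\rho'\ne\rho$, then $\mu_\rho-\mu_{\rho'}$ has a negative coefficient. The other terms of \eqref{eq:one} are bounded independently of $R$, so this is impossible for large $R$. Hence $\rho'=\rho$. If $\rho$ is a vertex, its coefficient is $s-s'\in[-2,2]$. If $\rho$ is an edge, the coefficients of its vertices are $(s-s')\xi c_{v'}$ and $-(s-s')\xi c_v$. In both cases membership in $\langle3,4\rangle$ forces $s'=s$.

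So $y$ and $m$ have the same values of all $\kappa_v$ and $\lambda_{jk}$. The numbers $0$ and $17$ each have only one expression as $3a+4b$ with $a,b\in\N$, so $y$ and $m$ agree on vertex cells. For the auxiliary cells, suppose that $ka+(k+1)b=(2k+1)\alpha$ with $a,b,\alpha\in\N$ and $\alpha<k$. Then $a\equiv\alpha\pmod{k+1}$ and $b\equiv\alpha\pmod k$. This gives $a,b\ge\alpha$ and hence $a=b=\alpha$. Therefore $y=m$.

We have shown that $m$ has a partner and that all its partners involve only cells of $\rho$. By Lemma \ref{lem:char}, $m$ is indispensable.

\medskip\noindent
\emph{Powers of vertex cells.}
The monomials $g_v^4$ and $h_v^3$ are partners, by \eqref{eq:ker} with $\tau=0$. The monomials $g_v^3$ and $h_v^2$ properly divide a test, so they are 1-elements. Thus $g_v^4$ and $h_v^3$ are indispensable.

\medskip
Hence $G\subset\Ind(A)$. Lemma \ref{lem:row} gives a weight vector $w$ in the row space of $A$ with $G\subset\Ind(w)$. It remains to identify the zero of $\Phi$ that $w$ produces. Let $D=X_i-\xi_iX_0$, so that $\bar D=0$. Let $z$ have entry $\alpha_j(0,D)$ at each of the cells $u_{jk},\tilde u_{jk}$, and entry $0$ at vertex cells. Then $z$ satisfies \eqref{eq:ker} with $\tau=(0,D)$, so $[D]=wz=0$. Therefore $[X_i]/[X_0]=\xi_i$ for all $i$, and $w$ produces the zero we started with.
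\end{proof}

\subsection{Undecidability and lower bounds}

\begin{theorem}\label{thm:undec}
There is an integer $p$ for which no algorithm decides whether a given finite Artinian set $G\subset\N^p$ is realizable by a pointed matrix. Equivalently, no algorithm decides whether $G$ is the set of indispensable monomials of a numerical semigroup with $p$ minimal generators.
\end{theorem}

\begin{proof}
The equivalence follows from Lemma \ref{lem:row}. Fix the number of variables and the degree bound of Theorem \ref{thm:dprm}. For such polynomials $\Phi$, Theorem \ref{thm:univ} produces Artinian sets $G$ on at most $p_0$ cells, for a constant $p_0$. By that theorem and Lemma \ref{lem:row}, $\Phi$ has an integer zero if and only if some $G'\supset G$ is realizable.

No element of a realizable set divides another. So if $u_i^{e_i}\in G$, then every $x\in G'$ has $x_i\le e_i$. This leaves a finite, computable list of candidates $G'$, all Artinian. If realizability of Artinian sets were decidable for each $p\le p_0$, these finitely many algorithms would decide whether $\Phi$ has an integer zero, contrary to Theorem \ref{thm:dprm}.
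\end{proof}

For the rest of this section we fix $p$ as in Theorem \ref{thm:undec}.

\begin{theorem}\label{thm:lower}
For every computable function $f:\N\to\N$ there is a realizable Artinian set $G\subset\N^p$ with the following property. In every pointed realization of $G$, some $x\in G$ has only partners of degree greater than $\max\{f(\deg G),\deg G\}$. In particular, every Markov basis of every such realization contains a mixed binomial whose dispensable term has degree greater than $f(\deg G)$.
\end{theorem}

\begin{proof}
If there were no such set, every realizable Artinian $G\subset\N^p$ would be realizable with bound $\max\{f(\deg G),\deg G\}$. Proposition \ref{prop:search} would then contradict Theorem \ref{thm:undec}. For the last assertion, every Markov basis contains a binomial with $x$ as a term. Its other term is a partner of $x$ of degree greater than $\deg G$, so it is not in $G$.
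\end{proof}

We now return to homogeneous ideals. For a homogeneous matrix $\hat A$ with cells $0,1,\dots,p$, set $u_0=1$ in the elements of $\Ind(\hat A)$, and let $\Ind_0(\hat A)$ be the set of minimal monomials so obtained. The next result shows that Proposition \ref{prop:search} does not survive the loss of the frequencies of one cell.

\begin{corollary}\label{cor:hom}
No algorithm decides whether a given finite Artinian set $G\subset\N^p$ equals $\Ind_0(\hat A)$ for some homogeneous matrix $\hat A$. The same holds if $\hat A$ must have two rows. For a set $G$ as in Theorem \ref{thm:lower}, such matrices exist, and each has an indispensable monomial of degree greater than $f(\deg G)$.
\end{corollary}

\begin{proof}
Let $\hat A$ have columns $\hat a_0,\dots,\hat a_p$, and let $A$ have columns $\hat a_i-\hat a_0$, $1\le i\le p$. The vectors $(x_0,x)$ and $(y_0,y)$ lie in the same fiber of $\hat A$ if and only if $Ax=Ay$ and $x_0+|x|=y_0+|y|$. So $(x_0,x)$ is a multi-element of $\hat A$ exactly when $x$ has a partner for $A$ of degree at most $x_0+|x|$. Hence $\Ind_0(\hat A)$ is the set of minimal multi-elements of $A$.

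If this set is the Artinian set $G$, then $0$ is a 1-element of $A$, so $A$ is pointed and realizes $G$. Conversely, if $G$ is realizable, Lemma \ref{lem:row} gives a weight vector $w$ realizing it, and we take
\[
\hat A=\begin{pmatrix}1&1&\cdots&1\\0&w_1&\cdots&w_p\end{pmatrix}.
\]
The first two assertions now follow from Theorem \ref{thm:undec}.

For the last one, take $x$ as in Theorem \ref{thm:lower}, and let $b$ be the least degree of a partner of $x$ for $A$. Then $(b-|x|,x)$ is a minimal multi-element of $\hat A$ of degree $b>f(\deg G)$.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph*{A set that forces a mixed binomial.}
Let $G=\{u_1^3,u_2^2,u_3^2\}$, and let $w=(4,6,n)$ with $n\ge9$ odd. The three elements of $G$ are multi-elements of $w$. A monomial of weight $14+n$ contains $u_3$ exactly once, and $14=2\cdot4+6$ is the only way to write the remainder. So $u_1^2u_2u_3$ is a 1-element, and $\Ind(w)=G$.

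In any realization, $u_2^2$ and $u_3^2$ lie in different fibers, since otherwise $u_2$ and $u_3$ would be partners. At most one of them is a partner of $u_1^3$. So one of them has no partner in $G$, and every Markov basis contains a mixed binomial.

For $w=(4,6,n)$ the partners of $u_3^2$ have degree at least $n/3$. Thus it is easy to find \emph{some} realizations of a fixed set with large degree. Theorem \ref{thm:lower} concerns \emph{all} realizations, including the most economical one.

\paragraph*{One set with complicated realizations.}
By Theorem \ref{thm:dprm}, choose $\Phi$ so that the first coordinates of its integer zeros form a nonrecursive set, and apply Theorem \ref{thm:univ}. That nonrecursive set is the union, over finitely many $G'\supset G$, of the sets
\[
\{L_1(w)/L_0(w)\mid w\text{ is a weight vector and }\Ind(w)=G'\}.
\]
One of them is therefore nonrecursive. For this single $G'$, the weight vectors realizing it cannot be described by a finite Boolean combination of integer linear inequalities and congruences. Otherwise Presburger arithmetic would decide, for each integer $b$, whether one of them satisfies $L_1(w)=bL_0(w)$.

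\section{Some discussions}\label{sec:disc}

The characterizations in \cite{ATY,CKT} determine the indispensable monomials from the matrix. Theorem \ref{thm:undec} shows that, for pointed matrices, they cannot be turned into an effective description that refers to the monomials alone. For a numerical semigroup, the indispensable monomials and the finite set of 1-elements determine each other. So it is also undecidable whether a finite set of vectors is the set of factorizations of the uniquely factorable elements of a numerical semigroup.

We have not tried to make the construction small. The set $G$ in Theorem \ref{thm:univ} has more than $2^{108}$ elements, and we give no explicit value of $p$ in Theorem \ref{thm:undec}. The least number of cells for which realizability is undecidable remains open. So does the computational complexity of the homogeneous problem, for which Proposition \ref{prop:search} provides only an exhaustive search.

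\end{document}
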